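# Lossless tensor reduction of atomic density representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor reduction removes the steep scaling of the Atomic Cluster Expansion (ACE) with the number of chemical elements, and it supplies the product basis of the MACE architecture. Its completeness proof was recently found to fail beyond correlation order three, which left open what the reduced features can represent. We prove that, given enough angular resolution, they lose no information. On environments with at most $n$ neighbours, every ACE feature of order $\nu\ge3$, invariant or equivariant, is exactly a combination of tensor-reduced features of the same order, with coefficients that are polynomials in the power spectrum. For invariants, angular degrees $O(\nu^3n^2)$ suffice, which is optimal in $n$. With higher degrees, one random channel determines all invariants of order $\nu$, for any number of elements. At every depth and correlation order, MACE distinguishes exactly the same structures as the fully coupled network. Neither the nonlinearity nor the angular resolution can be dispensed with: for $\nu\ge4$ a linear model needs correlation order exactly $2\nu-1$, and at a fixed angular cutoff no order suffices.

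---

Many machine-learned interatomic potentials describe an atom by symmetrised correlations of its neighbour density. The Atomic Cluster Expansion [1,2] organises these correlations into a complete linear basis, whose size at correlation order $\nu$ grows as $(NS)^\nu$ for $N$ radial functions and $S$ elements. Darby *et al.* [3] removed this growth by mixing the radial and element indices into $K$ channels and multiplying each channel only with itself. The resulting tensor-reduced (TRACE) features are the product basis of MACE [4]. They were believed to span the ACE basis for large $K$, and later universality claims rest on that argument [5]. An Erratum to Ref. [3] shows that it is false for invariants when $\nu\ge4$, and for equivariants already when $\nu\ge2$. It leaves the consequences for MACE open.

Existing ways around the problem change the architecture. The Erratum proposes independent weights in each factor of the product, and other models remix the channels between successive products [6]. Hordan *et al.* [7] obtain completeness for $n$ atoms at angular degree $O(n^2)$, but they too first give each factor of MACE its own channel mixing. Earlier completeness theorems [8,9] use unrestricted products and let the order or the depth grow. The common omission of pseudotensor features is a further suspected source of incompleteness [10]. Invariant theory does not settle the matter either. TRACE features are polarisations of the invariants of one channel. Polarisations separate orbits for finite groups [11], but in general they do not generate all invariants [12,13].

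Here we compare the unmodified tensor-reduced product with the fully coupled one *at equal correlation order*. Although their invariants span different linear spaces, we show that they generate the same algebra. We then extend the comparison to random channels and to networks of any depth, and determine what is lost when the readout is linear or the angular cutoff is fixed. All proofs are in the Supplemental Material.

An environment consists of neighbours $j$ with distances $r_j<r_{\rm cut}$, unit directions $u_j$ and elements $z_j$. We absorb the element dependence into the radial functions $f(r,z)$ and use real spherical harmonics. The ACE features of order $\nu$ are

$$
A_{lm}[f]=\sum_j f(r_j,z_j)Y_{lm}(u_j),\qquad
B=\sum_{\boldsymbol m}\mathcal C_{\boldsymbol m}\prod_{t=1}^{\nu}A_{l_tm_t}[f_t], \tag{1}
$$

where $\mathcal C$ couples the degrees $l_1,\dots,l_\nu$ to an irreducible representation of $\mathrm O(3)$. The feature is *invariant* if that representation is trivial.

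A *channel* is a choice of one radial function $R_l$ for each degree $l$. In a basis $e_1,\dots,e_{NS}$ of radial functions, channel $k$ has $R_l=\sum_\alpha W^{kl}_\alpha e_\alpha$. Its TRACE features are

$$
\tilde B=\sum_{\boldsymbol m}\mathcal C_{\boldsymbol m}\prod_{t=1}^{\nu}A_{l_tm_t}[R_{l_t}]. \tag{2}
$$

Factors of equal degree share a radial function, so only couplings symmetric in those factors survive. This is the defect identified in the Erratum. For the constant radial function, the invariants of order two are proportional to

$$
p_l=\sum_{j,j'}P_l(u_j\cdot u_{j'}), \tag{3}
$$

with $P_l$ the Legendre polynomial. This power spectrum sees neither distances nor elements, yet it is enough to repair the defect.

**Theorem 1 (exact reconstruction).** *Let $\nu\ge3$ and $n\ge1$. Every ACE feature $B$ of order $\nu$, invariant or equivariant, satisfies an identity*

$$
B=\sum_a c_a(p_0,\dots,p_{n^2})\,\tilde B_a \tag{4}
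$$

*on all environments with at most $n$ neighbours. The sum is finite, the $c_a$ are polynomials, and the $\tilde B_a$ are TRACE features of order $\nu$. They come from at most five channels, built from the radial functions $f_1,\dots,f_\nu$ of $B$. Their degrees are less than $14\nu^2(L+\nu n^2)$, where $L=\max_t l_t$. If $B$ is invariant, they can be taken less than $14\nu^3n^2$, whatever $L$ is.*

No invariants are lost at orders one and two. Hence, if the radial basis spans the constants, the TRACE and ACE invariants of order at most $\nu$ generate the same algebra of functions on these environments. Equation (4) needs no genericity assumption, and because it is an identity it also reproduces forces and higher derivatives. The growth as $n^2$ cannot be improved, even with fully coupled features on the right-hand side.

The proof starts from the observation that Eq. (2) imposes no restriction when the degrees $l_t$ are all different. We multiply the angular part of $B$ by an invariant *carrier* that moves its factors into disjoint bands of degrees. This does not change the correlation order. The main step is to find carriers with no common zero, even at complex angles, so that Hilbert's Nullstellensatz undoes the multiplication. The resulting multipliers may have degrees large enough to merge the bands again. We reduce them modulo the polynomial whose roots are the bond-angle cosines of the environment, and the coefficients of that polynomial are determined by Eq. (3).

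The channels in Theorem 1 depend on the target. Darby *et al.* also proposed drawing channels at random, and hypothesised from their experiments that reducing the radial indices works only for nonlinear models [3]. For such models, random channels are lossless.

**Theorem 2 (random channels).** *Fix $\nu\ge3$, $n\ge1$ and a finite basis of piecewise polynomial radial functions. Let $K,J$ be positive integers with $KJ>6n$, and let $l_{\max}\ge28\nu^3J^2n^2$. Draw the weights $W^{kl}_\alpha$ independently from a distribution with a density. Let $\tilde{\boldsymbol B}$ be the vector of invariant TRACE features of order $\nu$ of the $K$ channels. With probability one, every invariant ACE feature $B$ of order $\nu$ in this radial basis, of any angular degree, has a constant $C_B$ such that*

$$
|B(X)-B(X')|\le C_B\,\|\tilde{\boldsymbol B}(X)-\tilde{\boldsymbol B}(X')\| \tag{5}
$$

*for all environments $X,X'$ with at most $n$ neighbours.*

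The length of $\tilde{\boldsymbol B}$ is independent of $N$ and $S$, and $K=1$ is allowed. The reduction therefore creates no new degenerate pairs, and no new directions in which the descriptor is insensitive to first order. The degeneracies of ACE itself [14] of course remain.

We next consider message passing. A MACE network [4] starts from scalar features $h_i$ that depend on the element $z_i$. In each layer, $A_{i,kl}$ is a linear combination of pooled terms

$$
\sum_{j\in\mathcal N(i)}R(r_{ij})\,[Y_{l'}(u_{ij})\otimes h_j]_l . \tag{6}
$$

Up to $\nu$ of the $A_{i,kl}$ with the same $k$ are then coupled. The new features are linear combinations of these products and the old features, with weights depending on $z_i$. In the usual implementation all features have *natural parity* $(-1)^l$.

In the *fully coupled* network, each factor has its own channel and both parities are present [7,15]. We fix the depth $T$, the order $\nu$ and the cutoff, and leave the widths and angular degrees free. The functions $R$ range over a linear space that can take arbitrary values on any finite subset of $(0,r_{\rm cut})$, such as polynomials times a cutoff envelope.

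**Theorem 3 (MACE).** *Let $T,\nu\ge1$, and compare the two networks at the same depth, order and cutoff.*

*(a) On any finite set of molecules or crystals, every natural-parity feature of the fully coupled network coincides, at every atom, with a feature of a natural-parity MACE network. In particular, the invariants of the two architectures distinguish exactly the same structures.*

*(b) Suppose MACE may use both parities and the constant radial function. Then, on all structures with at most $n$ neighbours per atom, every invariant feature of the fully coupled network is a polynomial in invariant MACE features of the same atom.*

Part (a) applies to the usual architecture, which ends in a nonlinear readout. Suppose the radial functions are continuous and vanish at the cutoff. A continuous function of fully coupled invariants is then constant wherever all MACE invariants agree. By the Stone–Weierstrass theorem, on any compact set of structures it is a uniform limit of polynomials in MACE invariants. Thus *with a universal readout, the two architectures uniformly approximate exactly the same site energies*. Neither the shared channel index nor the omission of pseudotensors reduces this class.

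Taking $T=1$ also shows that a rank test on total energies, as used in Ref. [3], cannot reveal the missing basis functions once $l_{\max}$ is large enough for the dataset.

The missing functions do matter in two regimes.

**Theorem 4 (limits).** *Allow arbitrary continuous radial functions.*

*(a) Consider environments in which all interatomic distances are at least $\delta>0$. Every ACE feature of order $\nu$ is a uniform limit of linear TRACE models of order $2\nu-1$. For every $\nu\ge4$ with $\nu\delta<r_{\rm cut}$, this order is minimal: under a suitable probability distribution, some nonzero invariant ACE feature of order $\nu$ is orthogonal to every TRACE feature of order at most $2\nu-2$.*

*(b) For every $l_{\max}$, there are two environments that agree on all invariant TRACE features with degrees at most $l_{\max}$, for all orders and channels, but differ on an ACE invariant with $\boldsymbol l=(2,2,2,2)$. For $l_{\max}=3$, twelve neighbours suffice.*

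**Table I.** Recovery of the ACE invariants of order $\nu\ge4$ from TRACE features.

| Readout | TRACE order | Angular cutoff | Outcome |
|---|---|---|---|
| Polynomial | $\nu$ | $O(\nu^3n^2)$ | Exact |
| Lipschitz, one random channel | $\nu$ | $O(\nu^3n^4)$ | Exact |
| Linear | $2\nu-1$ | Unbounded | Uniform convergence |
| Linear | $\le2\nu-2$ | Unbounded | Fails |
| Arbitrary | Any | Independent of $n$ | Fails |

In summary, tensor reduction removes basis functions, but the information they carry reappears at higher angular degrees, where a nonlinear readout can recover it (Table I). This holds at every correlation order and depth, and it gives a replacement for the completeness claim withdrawn in the Erratum. The results concern representability. We have not bounded the coefficients in Eq. (4) or the constants in Eq. (5), and our worst-case degrees far exceed those used in practice. Theorem 4(b) shows that some growth of the degree with $n$ is unavoidable even for one fixed feature. Its optimal rate in that case remains open.

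### References

[1] R. Drautz, Phys. Rev. B **99**, 014104 (2019).
[2] G. Dusson *et al.*, J. Comput. Phys. **454**, 110946 (2022).
[3] J. P. Darby, D. P. Kovács, I. Batatia, M. A. Caro, G. L. W. Hart, C. Ortner and G. Csányi, *Tensor-reduced atomic density representations*, arXiv:2210.01705, with appended Erratum.
[4] I. Batatia, D. P. Kovács, G. Simm, C. Ortner and G. Csányi, NeurIPS **35**, 11423 (2022).
[5] I. Batatia, M. Geiger, J. Munoz, T. Smidt, L. Silberman and C. Ortner, arXiv:2306.00091.
[6] V. Zaverkin *et al.*, arXiv:2610.06409.
[7] S. Hordan, H. Derksen, M. Petrache and N. Dym, arXiv:2610.26612.
[8] N. Dym and H. Maron, *On the universality of rotation equivariant point cloud networks*, ICLR (2021).
[9] H. Maennel, O. T. Unke and K.-R. Müller, arXiv:2409.02730.
[10] F. Bigi *et al.*, arXiv:2610.10830.
[11] J. Draisma, G. Kemper and D. Wehlau, Canad. J. Math. **60**, 556 (2008).
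[12] M. Losik, P. W. Michor and V. L. Popov, arXiv:math/0505072.
[13] G. W. Schwarz, arXiv:math/0609078.
[14] S. N. Pozdnyakov *et al.*, Phys. Rev. Lett. **125**, 166001 (2020).
[15] I. Batatia *et al.*, Nat. Mach. Intell. **7**, 56 (2025).
[16] N. Dym and S. J. Gortler, *Low-dimensional invariant embeddings for universal geometric learning*, Found. Comput. Math. (2025).
[17] J. Cahill, J. W. Iverson and D. G. Mixon, *Towards a bilipschitz invariant theory*, Appl. Comput. Harmon. Anal. (2024).
[18] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).
[19] A. Bochkarev, Y. Lysogorskiy and R. Drautz, Phys. Rev. X **14**, 021036 (2024).
[20] I. Dolgachev, *Lectures on Invariant Theory* (Cambridge, 2003).
[21] P. D. Seymour and T. Zaslavsky, Adv. Math. **52**, 213 (1984).
[22] A. A. Lopatin and R. J. S. Ferreira, arXiv:1810.10397.

---

# Supplemental Material

## Construction of the carriers

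An *angular kernel* is an equivariant polynomial function of unit vectors $u_1,\dots,u_\nu$. It splits into finitely many equivariant components, each a spherical harmonic of some degree $k_t$ in each $u_t$. We call the tuples $\boldsymbol k$ that occur its *degree tuples*. By the triangle rule, multiplication by a polynomial of degree at most $d$ in $u_t$ changes $k_t$ by at most $d$.

Let $\mathbb R[g]$ be the polynomial ring in independent variables $g_{st}$, $1\le s<t\le\nu$. Substituting $g_{st}=u_s\cdot u_t$ turns its elements into invariant kernels. Every invariant kernel arises this way, by the first fundamental theorem for $\mathrm O(3)$. Intervals of degrees below are intervals of integers.

**Lemma 1.** *Let $\nu\ge3$, $d\ge0$ and $J\ge1$. There are disjoint sets $\Lambda_1,\dots,\Lambda_J$ of positive integers less than $14\nu^2J^2(d+1)$, and finite families $\mathcal F_1,\dots,\mathcal F_J\subset\mathbb R[g]$, such that for every $q$:*

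*(i) There are $Q_\Phi\in\mathbb R[g]$ with $\sum_{\Phi\in\mathcal F_q}\Phi\,Q_\Phi=1$.*

*(ii) For each $\Phi\in\mathcal F_q$ there are disjoint sets $I_1,\dots,I_\nu\subset\Lambda_q$ with $[k_t-d,k_t+d]\subset I_t$ for all $t$ and all degree tuples $\boldsymbol k$ of $\Phi$. Five choices of $(I_1,\dots,I_\nu)$ serve the whole family $\mathcal F_q$.*

*Proof.* **A three-slot carrier.** Define $U_{ab}\in\mathbb R[g]$ by

$$
\big(1+\xi^2+\zeta^2-2\xi g_{12}-2\zeta g_{23}+2\xi\zeta g_{13}\big)^{-1/2}=\sum_{a,b\ge0}U_{ab}\,\xi^a\zeta^b. \tag{S1}
$$

On unit vectors the left-hand side is $|u_2-\xi u_1-\zeta u_3|^{-1}$. Hence $U_{ab}$ is one of Maxwell's multipoles,

$$
U_{ab}=\frac{(-1)^{a+b}}{a!\,b!}\,(u_1\cdot\nabla)^a(u_3\cdot\nabla)^b\,\frac1{|x|}\bigg|_{x=u_2}.
$$

Since $1/|x|$ is harmonic, this expression is harmonic in each of $u_1$, $u_3$ and $x$. It is homogeneous in them of degrees $a$, $b$ and $-1-a-b$. Its only degree tuple in $(u_1,u_2,u_3)$ is therefore $(a,a+b,b)$.

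**Nonvanishing.** Fix arbitrary *complex* values of $g$ with $P_b(g_{23})\ne0$. We claim that, for each $a\ge1$, the $b+2$ numbers $U_{ab},\dots,U_{a+b+1,b}$ are not all zero.

Put $D(\xi)=1-2\xi g_{12}+\xi^2$. The generating function of the Legendre polynomials gives

$$
E(\xi):=\sum_aU_{ab}\,\xi^a=\frac{H(\xi)}{D(\xi)^{b+1/2}},\qquad
H=D^{b/2}P_b\!\left(\frac{g_{23}-\xi g_{13}}{\sqrt D}\right).
$$

By the parity of $P_b$, $H$ is a polynomial of degree at most $b$, and $H(0)=P_b(g_{23})\ne0$. The series $E$ is annihilated by

$$
\mathcal L=HD\,\frac{d}{d\xi}-\Big(H'D-(b+\tfrac12)HD'\Big).
$$

If the claim fails, then $E=E_0+E_1$ with $\deg E_0\le a-1$ and $E_1=O(\xi^{a+b+2})$. Now $\mathcal LE_0$ has degree at most $a+b$, whereas $\mathcal LE_1=O(\xi^{a+b+1})$. Their sum is zero, so both vanish. Since $H(0)D(0)\ne0$, a power series annihilated by $\mathcal L$ is determined by its constant term. Thus $E=E_0$ is a nonzero polynomial. But $E^2D^{2b+1}=H^2$, where the left side has degree at least $4b+2$ and the right side at most $2b$. This contradiction proves the claim.

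**The families.** Put $\Gamma=2d+2$ and $M=\nu^2J\Gamma$. For $q=1,\dots,J$ set

$$
a_q=(5q-2)M,\qquad \beta_3=M+q\Gamma,\qquad \beta_t=\big((t-4)J+q\big)\Gamma\quad(4\le t\le\nu).
$$

Let $\mathcal F_q$ consist of the polynomials

$$
\Phi=U_{ab_3}\prod_{t=4}^{\nu}P_{b_t}(g_{1t}),\qquad
a_q\le a\le a_q+2M,\quad b_t\in\{\beta_t,\beta_t+1\}\ \ (t\ge3). \tag{S2}
$$

Consecutive Legendre polynomials have no common complex zero, by their three-term recurrence. At any complex point $g$ we can therefore choose the $b_t$ so that $P_{b_3}(g_{23})$ and all the $P_{b_t}(g_{1t})$, $t\ge4$, are nonzero. Since $b_3<2M$, the claim then supplies an admissible $a$ with $\Phi(g)\ne0$. So $\mathcal F_q$ has no common complex zero. The Nullstellensatz gives (i), after taking real parts.

**The bands.** For $t\ge3$ we have $k_t=b_t$, and we take $I_t=[\beta_t-d,\beta_t+1+d]$. The $\beta_t$ are distinct positive multiples of $\Gamma$ as $(t,q)$ varies. These intervals are therefore all disjoint, and they lie in $(0,2M)$.

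For the first two slots, $k_2=a+b_3$ and $|k_1-a|\le\sigma:=\sum_{t\ge4}b_t$. Moreover

$$
\sigma+2d\le\tfrac12(\nu-1)(\nu-2)J\Gamma<M/2 .
$$

Let $\theta$ be the least multiple of $M/2$ exceeding $a+\sigma+d$. Then

$$
k_1+d<\theta<a+M-d<k_2-d .
$$

We may thus take $I_1=(a_q-M,\theta)$ and $I_2=[\theta,a_q+4M)$. Since $a_q<\theta<a_q+3M$, there are at most five values of $\theta$.

Let $\Lambda_q=I_1\cup\dots\cup I_\nu$, which does not depend on $\theta$. The intervals $(a_q-M,a_q+4M)$ are disjoint for different $q$. They lie between $2M$ and $7JM=14\nu^2J^2(d+1)$. This proves (ii). ∎

## Exact reconstruction from the power spectrum

**Lemma 2.** *For $Q\in\mathbb R[g]$ and $m\ge1$ there are polynomials $c_\mu$ with the following property. If $\Theta$ is a list of at most $m$ real numbers with power sums $s_1,\dots,s_m$, then*

$$
Q(g)=\sum_{0\le\mu_{st}<m}c_\mu(s_1,\dots,s_m)\,g^\mu
$$

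*whenever every $g_{st}$ belongs to $\Theta$.*

*Proof.* Pad $\Theta$ with zeros to length $m$, and let $\pi$ be the monic polynomial with these roots. By Newton's identities, its coefficients are fixed polynomials in $s_1,\dots,s_m$. Divide $Q$ by $\pi(g_{st})$ in each variable in turn. Because $\pi$ is monic, the coefficients of the remainder are polynomials in those of $\pi$. ∎

Each monomial $g^\mu$ has degree less than $\nu m$ in each $u_t$. Applying Lemma 2 to the multipliers in Lemma 1(i) gives

$$
1=\sum_{\Phi\in\mathcal F_q}\sum_\mu c_{\Phi\mu}(s_1,\dots,s_m)\,\Phi\,g^\mu
\qquad\text{whenever all }g_{st}\in\Theta. \tag{S3}
$$

**Proof of Theorem 1.** Expanding Eq. (1),

$$
B=\sum_{j_1,\dots,j_\nu}F(u_{j_1},\dots,u_{j_\nu})\prod_tf_t(r_{j_t},z_{j_t}), \tag{S4}
$$

where the kernel $F$ has degree at most $L$ in each slot. Let $\Theta$ list all cosines $u_j\cdot u_{j'}$ of the environment, including those with $j=j'$, and take $m=n^2$. The power sums $s_1,\dots,s_m$ are fixed linear combinations of $p_0,\dots,p_m$.

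Use Lemma 1 with $J=1$ and $d=L+\nu n^2-1$. Equation (S3) holds for every tuple in Eq. (S4), with coefficients that do not depend on the tuple. Inserting it gives

$$
B=\sum_{\Phi,\mu}c_{\Phi\mu}\,B_{\Phi\mu},
$$

where $B_{\Phi\mu}$ is Eq. (S4) with kernel $\Phi g^\mu F$.

By Lemma 1(ii), each degree tuple of this kernel lies in $I_1\times\dots\times I_\nu$. The $I_t$ are disjoint, so there is a channel with $R_l=f_t$ for all $l\in I_t$. Every component of $B_{\Phi\mu}$ is a TRACE feature of that channel. At most five channels occur, and the degree bound is that of Lemma 1.

If $B$ is invariant, regard $F$ as an element of $\mathbb R[g]$ and apply Lemma 2 to $Q_\Phi F$ instead of $Q_\Phi$. The kernels are then just $\Phi g^\mu$, so $d=\nu n^2-1$ suffices. ∎

**Optimality in $n$.** We use the two-polygon example of Ref. [7]. Place regular polygons of $a$ and $a+1$ atoms around the central atom, in one plane and at different radii, so that $n=2a+1$. Rotate the second by an angle $\vartheta$.

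In any term of an invariant of order at most $\nu$, the azimuthal frequencies sum to zero. Those contributed by the first polygon are multiples of $a$, and those contributed by the second are multiples of $a+1$. The frequency in $\vartheta$ is therefore a multiple of $a(a+1)$, of size at most $\nu l_{\max}/2$.

If $l_{\max}<(n^2-1)/(2\nu)$, all such ACE invariants are independent of $\vartheta$. The full power spectrum is not, since the multiset of cosines changes. Hence no readout recovers it from these invariants.

## Random channels

**Proof of Theorem 2.** We combine the $J$ windows of Lemma 1 with a dimension count of the kind used in Refs. [16,17]. Take $d=2\nu n^2-1$, so that every $\Lambda_q$ lies below $l_{\max}$.

Let $\Delta_q(X,X')$ be the vector of differences $B_{\boldsymbol\alpha\boldsymbol l\eta}(X)-B_{\boldsymbol\alpha\boldsymbol l\eta}(X')$. Here $l_1<\dots<l_\nu$ range over $\Lambda_q$, the index $\eta$ ranges over a basis of invariant couplings, and $f_t=e_{\alpha_t}$ with $\boldsymbol\alpha$ arbitrary.

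Repeat the invariant case of Theorem 1 with the family $\mathcal F_q$, letting $\Theta$ list the cosines of *both* environments and taking $m=2n^2$. The same coefficients then serve for $X$ and $X'$. They are uniformly bounded because $|s_k|\le2n^2$. Hence there is a constant $C'_B$ with

$$
|B(X)-B(X')|\le C'_B\min_q\|\Delta_q(X,X')\|. \tag{S5}
$$

Let $W^{k,q}$ denote the weights of channel $k$ at the degrees in $\Lambda_q$. The differences of the corresponding TRACE features form the vector $\mathcal M(W^{k,q})\Delta_q$, where

$$
\big(\mathcal M(W)v\big)_{\boldsymbol l\eta}=\sum_{\boldsymbol\alpha}v_{\boldsymbol\alpha\boldsymbol l\eta}\prod_tW^{l_t}_{\alpha_t}.
$$

The $l_t$ are distinct, so different $\boldsymbol\alpha$ give different monomials. For $v\ne0$, the equation $\mathcal M(W)v=0$ therefore defines a proper algebraic subset of the weights.

Let $\Sigma$ be the closure of the set of tuples $(\Delta_q/\|\Delta_q\|)_{q\le J}$, taken over pairs for which no $\Delta_q$ vanishes. Pairs of environments form a semialgebraic set of dimension at most $6n$. Semialgebraic images and closures do not increase dimension [18], so $\Sigma$ is compact and semialgebraic of dimension at most $6n$.

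For fixed $v\in\Sigma$, the $KJ$ conditions $\mathcal M(W^{k,q})v_q=0$ involve disjoint groups of weights. Together they have codimension at least $KJ$. The weights that satisfy them for some $v\in\Sigma$ thus have codimension at least $KJ-6n>0$, and so have probability zero.

For all other weights, compactness gives $c>0$ with $\max_{k,q}\|\mathcal M(W^{k,q})v_q\|\ge c$ on $\Sigma$. It follows that

$$
\|\tilde{\boldsymbol B}(X)-\tilde{\boldsymbol B}(X')\|\ge c\min_q\|\Delta_q(X,X')\|,
$$

which also holds trivially when some $\Delta_q$ vanishes. Together with Eq. (S5), this proves Eq. (5). ∎

## MACE and the fully coupled network

We use the tree expansion of message passing [15,19]. Call a rooted tree *admissible* if it has depth at most $T$ and at most $\nu$ children per vertex. A *placement* $\varphi$ at atom $i$ sends the root to $i$ and each child to a neighbour of its parent's image. It need not be injective. Its *picture* $y(\varphi)$ records, for each edge, the displacement vector and the element at the far end. A *branch* is an edge together with everything below it.

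Pooling adds an edge above the root, and a product joins at most $\nu$ branches at a common root. By induction, every fully coupled feature is a finite sum of *tree sums*

$$
\sum_{\varphi\text{ at }i}F\big(z_i,y(\varphi)\big) \tag{S6}
$$

over admissible trees. Each $F$ is a product of functions of single elements, functions of single edge lengths, and an angular kernel in the edge directions.

MACE features are closed under linear combinations, since networks can be run side by side. It therefore suffices to treat one tree sum.

### Natural parity

Write $V_L$ for the natural-parity representation of degree $L$. The next lemma replaces each part of a picture by a single direction.

**Lemma 3.** *Let $\mathcal P$ be a finite set of pictures of a tree whose edges are divided into nonempty blocks $1,\dots,p$. Let $F$ be an equivariant $V_L$-valued function on their orbits. On $\mathcal P$, $F$ is a finite sum of terms*

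$$
\chi_1(y^1)\cdots\chi_p(y^p)\;G\big(\omega_1(y^1),\dots,\omega_p(y^p)\big). \tag{S7}
$$

*Here $y^b$ is the part of $y$ in block $b$, $\chi_b$ is the indicator of an $\mathrm O(3)$-orbit, $\omega_b$ is an equivariant map from that orbit to unit vectors, and $G$ is a $V_L$-valued angular kernel.*

*Proof.* For real coefficients $a=(a_e)$, put $w_b(y)=\sum_{e\in b}a_ey_e$, where the $y_e$ are the edge vectors. For a dense set of $a$, the following hold for all $y,y'\in\mathcal P$:

* each $w_b(y)$ is nonzero;
* for $b\ne c$, $w_b\cdot w_c$ agrees on $y$ and $y'$ only if every inner product between an edge of $b$ and an edge of $c$ agrees.

Indeed, these conditions exclude only the zeros of finitely many nonzero polynomials in $a$.

Put $\omega_b=w_b/|w_b|$. A list of vectors is determined up to $\mathrm O(3)$ by its Gram matrix. So two pictures in $\mathcal P$ are congruent exactly when their corresponding blocks are congruent and all the $\omega_b\cdot\omega_c$ agree.

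Fix $y_0\in\mathcal P$, with orbit $o$. On $\mathcal P$, the indicator $1_o$ is $\prod_b\chi_b$ times an interpolating polynomial in the $\omega_b\cdot\omega_c$. Each $|w_b|$ is constant on the support of $\chi_b$. Writing $\mathcal Y_L$ for the vector of solid harmonics, the function

$$
1_o(y)\,\mathcal Y_L(w_1+\dots+w_p) \tag{S8}
$$

therefore has the form (S7).

Let $E$ be the span of the edge vectors of $y_0$. By equivariance, $F(y_0)$ is fixed by $\mathrm O(E^\perp)$. We claim that the vectors $\mathcal Y_L(x)$, $x\in E$, span this fixed subspace. A fixed vector orthogonal to all of them is a harmonic polynomial $\sum_k|x_\perp|^{2k}H_k(x_E)$ with $H_0=0$. If $E=\mathbb R^3$ it is zero. Otherwise Laplace's equation makes $H_{k+1}$ a multiple of $\Delta H_k$, so again it is zero.

As $a$ varies over our dense set, $\sum_bw_b(y_0)$ is dense in $E$. Hence a finite linear combination of the functions (S8) equals $F$ at $y_0$, and by equivariance on $o\cap\mathcal P$. Summing over the orbits proves the lemma. ∎

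**Proof of Theorem 3(a).** Only finitely many pictures of each tree occur in the given structures. We prove by induction on $T$ that every admissible tree sum, with an *arbitrary* equivariant $V_L$-valued $F$, agrees on these structures with a natural-parity MACE feature. A tree with no edges gives a scalar function of $z_i$, or zero, and the residual connections carry it to any depth.

*Pooling.* We first show that a $V_l$-valued sum over the placements of a single branch is a linear combination of terms (6). If the branch is one edge, equivariance forces its summand to be $f(r_{ij},z_j)Y_l(u_{ij})$, and we interpolate $f$ on the occurring distances.

Otherwise apply Lemma 3 with two blocks, the top edge and the subtree below it. Then $\omega_1=\pm u_{ij}$, and $G$ is a combination of couplings $[Y_{l'}(\omega_1)\otimes Y_{l''}(\omega_2)]_l$. The factor $\chi_1$ selects one distance, which we interpolate by $R$, and one element $z$. By induction, the sum of $\delta_{zz_j}\chi_2Y_{l''}(\omega_2)$ over placements of the subtree at $j$ is a natural-parity feature $h_j$ of depth $T-1$. This gives Eq. (6).

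*Products.* Let the root have $p\le\nu$ children. The element-dependent weights let us treat each value of $z_i$ separately. Apply Lemma 3 with the branches as blocks, and expand $G$ in spherical harmonics. Placements of different branches are chosen independently. The tree sum thus becomes a sum of couplings of quantities

$$
A^{(b)}_{l_b}=\sum_{\text{placements of branch }b}\chi_b\,Y_{l_b}(\omega_b),
$$

each of which is available by the pooling step. It remains to put them in a common channel.

For $p\ge3$, first multiply $G$ by Eq. (S3) in the $p$ directions $\omega_b$. Take $\Theta$ to list all occurring values of $\omega_b\cdot\omega_c$, and take $d\ge\deg G+pm$. The coefficients are now fixed numbers, and the tree sum is unchanged on the given structures. In each resulting component the degrees $l_b$ are distinct, so the $A^{(b)}_{l_b}$ fit in one channel.

For $p=1$, and for $p=2$ with $l_1\ne l_2$, they already fit. For $p=2$ with $l_1=l_2$, natural parity forces $L$ to be even. The coupling is then symmetric, and

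$$
4[A\otimes A']_L=[(A+A')^{\otimes2}]_L-[(A-A')^{\otimes2}]_L \tag{S9}
$$

realises it with two channels. ∎

### Exact polynomial readout

**Proof of Theorem 3(b).** For $\nu=1$ the networks coincide, so let $\nu\ge2$. For each walk of length less than $T$ from atom $i$, list all cosines between neighbour directions at its endpoint. The combined list $\Theta_i$ has at most $m=n^2(1+n+\dots+n^{T-1})$ entries. Its power sums are invariant MACE features of depth $T$. The first layer computes Eq. (3), and the later layers sum it along walks using the constant radial function.

Consider an invariant tree sum whose angular kernel $F$ has total degree $D$. At every vertex $v$ with at least three incident edges, *counting the edge to its parent*, insert Eq. (S3) in the outward directions of those edges. Use $\Theta=\Theta_i$ and $d=D+(\nu+1)m$. The tree sum becomes a combination of tree sums with angular kernels

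$$
F\prod_v\Phi_v\,g_v^{\mu_v}, \tag{S10}
$$

whose coefficients are polynomials in the power sums of $\Theta_i$. We show that each of these tree sums is a MACE feature.

Take such a vertex $v$ and a branch hanging from it through the edge in slot $t$. Rotate the edges of that branch only. The factor belonging to any other vertex is unchanged, because its incident edges lie either all inside or all outside the branch. The factor $Fg_v^{\mu_v}$ has total degree at most $d$ in the directions of the branch. By Lemma 1(ii), every angular momentum carried by the branch lies in the set $I_t$ of $\Phi_v$. Sibling branches at $v$ therefore carry different angular momenta.

Expand the kernel (S10) in the basis obtained by coupling spherical harmonics from the leaves to the root. In each basis function every branch has a definite angular momentum, which is the degree of its pooled feature (6). At the vertices just treated, only basis functions with distinct sibling momenta occur, so the pooled features fit in one channel.

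The only other vertex that can have several children is a root with exactly two. There the invariant coupling is an inner product, and Eq. (S9) applies. Each basis function, with its radial and element factors, is thus computed by MACE. ∎

## The correlation order of linear models

**Proof of Theorem 4(a), sufficiency.** We replace each factor of Eq. (1) except the first by a quadratic expression in its own band of degrees. Write $x=(r,z)$. Choose an even continuous function $\chi$ supported in $[-\delta/2,\delta/2]$ with $\chi(0)=1$. For $t\ge2$ put

$$
\psi_t(x,x')=\tfrac12\big(f_t(x)+f_t(x')\big)\chi(r-r'),\qquad
Z_t(y)=P_{M_t}(y)\Big(\frac{1+y}2\Big)^{\kappa}.
$$

Distinct neighbours with $|r-r'|\le\delta/2$ satisfy $1-u\cdot u'\ge3\delta^2/(8r_{\rm cut}^2)$, and the number of neighbours is bounded. Only the terms $j=j'$ therefore survive in the limit

$$
\sum_{j,j'}\psi_t(x_j,x_{j'})\,Y_{l_tm_t}(u_j)\,Z_t(u_j\cdot u_{j'})\ \longrightarrow\ A_{l_tm_t}[f_t]\qquad(\kappa\to\infty), \tag{S11}
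$$

and the convergence is uniform in the environment and in $M_t$.

By Stone–Weierstrass and polarisation, the symmetric function $\psi_t$ is a uniform limit of finite sums $\sum\pm R(x)R(x')$. Since $|Z_t|\le1$, we may substitute such a sum in Eq. (S11) with uniformly small error. Each term is then an equivariant quadratic polynomial in the $A_{lm}[R]$ with $|l-M_t|\le\kappa+l_t$.

Choose the $M_t$ so that these bands are disjoint and avoid $l_1$. Substituting in Eq. (1) and expanding gives a finite sum of equivariant polynomials, each homogeneous of degree $2\nu-1$ in a single channel. This is a linear TRACE model of order $2\nu-1$. ∎

The lower bound needs a totally antisymmetric invariant coupling.

**Lemma 4.** *For every $\nu\ge4$ there is $l\ge1$ such that $\bigwedge^\nu V_l$ contains a nonzero $\mathrm O(3)$-invariant.*

*Proof.* We need an $\mathrm{SO}(3)$-invariant with $\nu l$ even. We use standard facts about binary forms [20]. The weights of $\bigwedge^\nu V_l$ are counted by partitions in a $\nu\times e$ box, where $e=2l+1-\nu$. By the Cayley–Sylvester formula, its number of independent invariants equals the number of independent $\mathrm{SL}_2$-invariants of degree $e$ of a binary form of degree $\nu$. For $\nu=4$, the cubic invariant of the quartic gives $e=l=3$.

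Let $\nu\ge5$, and let $\gamma$ be the greatest common divisor of the degrees of nonzero homogeneous invariants. These degrees are closed under addition, so they include all large multiples of $\gamma$.

Take a generic form $f$ and a $\gamma$-th root of unity $\zeta$. The forms $f$ and $\zeta f$ have the same invariants. Forms with distinct roots have closed orbits, and invariants separate closed orbits, so some element of $\mathrm{SL}_2$ maps $f$ to $\zeta f$. It permutes at least five generic points of the projective line and must be $\pm1$. Hence $\zeta=(\pm1)^\nu$.

For even $\nu$ this gives $\gamma=1$, and any large odd $e$ will do. For odd $\nu$ it gives $\gamma\mid2$, and we take a large $e\equiv1-\nu\pmod4$, which makes $l$ even. ∎

**Proof of Theorem 4(a), necessity.** Let $G(u_1,\dots,u_\nu)$ be the antisymmetric invariant kernel of Lemma 4, with degree tuple $(l,\dots,l)$. Place $\nu$ atoms at radii $\delta,2\delta,\dots,\nu\delta$, with independent uniform directions. Choose $f_t$ to equal one at the $t$-th radius and zero at the others. The corresponding ACE feature equals $G$ on these environments.

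A TRACE feature of order $p$ is a linear combination of products

$$
\prod_{t=1}^pA_{l_tm_t}[R_{l_t}]=\sum_{\jmath:\{1,\dots,p\}\to\{1,\dots,\nu\}}\ \prod_{t=1}^pR_{l_t}(x_{\jmath(t)})\,Y_{l_tm_t}(u_{\jmath(t)}).
$$

Multiply by $G$ and take the expectation. If $\jmath$ misses an atom, its term vanishes because $l\ge1$.

If $\jmath$ is onto and $p\le2\nu-2$, at least two atoms are used exactly once. Let $a<b$ be the first two. The term vanishes unless both of their slots have degree $l$. In that case, exchanging $a$ and $b$ in $\jmath$ preserves the radial factor and reverses the sign of the angular integral.

This exchange preserves the set of atoms used once, so it is an involution without fixed points on the remaining terms. They cancel in pairs, and the expectation is zero. ∎

## Degenerate pairs at fixed angular cutoff

**Proof of Theorem 4(b).** We may assume $l_{\max}\ge3$. We need a finite set $\mathcal U$ of unit vectors with two properties. Its multipoles of degrees $1,3,4,\dots,l_{\max}$ vanish, and the traceless part of $\sum_{u\in\mathcal U}uu^{\mathsf T}$ is a nonzero multiple of $\operatorname{diag}(1,-1,0)$. For $l_{\max}=3$, take the six points

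$$
(0,0,\pm1),\qquad\big(\pm\tfrac{\sqrt3}2,\pm\tfrac12,0\big).
$$

In general we use the theorem of Seymour and Zaslavsky [21]. For a probability measure of full support on the sphere and finitely many continuous functions, it provides a finite set of distinct points on which the average of each function equals its integral. Apply it to the harmonics of degree at most $l_{\max}$ and the density proportional to $1+\frac12(u_x^2-u_y^2)$.

Consider the matrices

$$
M_1=e_xe_y^{\mathsf T}+e_ye_x^{\mathsf T},\qquad
M_2=e_xe_z^{\mathsf T}+e_ze_x^{\mathsf T},\qquad
M_2'=\operatorname{diag}(1,-1,0).
$$

Each has eigenvalues $1,-1,0$. Up to a common factor, each is therefore the quadrupole of a rotated copy of $\mathcal U$. Let $X$ consist of the copies for $M_1$ and $M_2$, placed at two different radii. Let $X'$ be the same with $M_2'$ in place of $M_2$.

In any channel the two environments have equal monopoles, and their only other nonzero multipoles are quadrupoles $\alpha M_1+\beta M_2$ and $\alpha M_1+\beta M_2'$. Both have eigenvalues $0$ and $\pm\sqrt{\alpha^2+\beta^2}$. They are therefore related by a rotation, and all invariants of the channel agree.

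However,

$$
\operatorname{tr}(M_1^2M_2^2)=1,\qquad \operatorname{tr}(M_1^2M_2'^{\,2})=2 .
$$

This trace, which is known to be needed to separate pairs of symmetric matrices [22], is an ACE invariant with $\boldsymbol l=(2,2,2,2)$ whose radial functions select the two shells. ∎
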